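\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\uv}{\textit{\textsf{U}}}
\newcommand{\vh}{\textit{\textsf{VH}}}
\newcommand{\zfc}{\textsf{ZFC}}
\newcommand{\ax}[1]{\textnormal{\texttt{#1}}}
\newcommand{\setmm}{\ax{set.mm}}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\vph}{\varphi}
\newcommand{\fresh}{\mathbin{\#}}
\newcommand{\ep}{\mathrel{\varepsilon}}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\tr}[1]{\overline{#1}}
\newcommand{\tset}{\mathrm{set}}
\newcommand{\tclass}{\mathrm{class}}
\newcommand{\twff}{\mathrm{wff}}

\begin{document}

\mainmatter

\title{A String Model for Metamath's ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Carneiro's theorem that a model of \zfc{} yields a nontrivial Metamath model of the logical, class and \zfc{} axioms of the database \setmm. The elements of our model are strings, interpretation is substitution, and truth is defined by a single translation into first-order logic. The proof applies to every model of \zfc, whereas the original construction, as we show, works exactly for the models of second-order Replacement. It also covers definitions with bound dummy variables, provided that the grammar stays unambiguous.
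\end{abstract}

\section{Introduction}\label{sec:intro}

A Metamath proof proceeds by substituting strings for variables in axioms \cite{metamath}. In the main database, \setmm, a variable stands for a set variable, a class term or a formula. The verifier has no notion of binding, so side conditions are expressed by declaring pairs of variables ``distinct''. For example, the axiom $\vdash(\vph\to\forall x\,\vph)$ may be used only when the strings that replace $x$ and $\vph$ share no variable.

Carneiro \cite{models} defined models for systems of this kind. His main result is that \setmm{} has a nontrivial model whenever \zfc{} has a model $M$. He interprets formulas and classes as functions on assignments in $M$, keeps the functions of finite support, and builds a freshness relation from the supports. The axioms are then evaluated on syntax trees, and a transfer theorem carries the result back to strings.

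Those function spaces are larger than necessary, and in general too large. They contain undefinable predicates, so the check of Replacement in \cite[Theorem~4]{models} needs that axiom for all binary relations on $M$, and this fails in every countable $M$. In this paper we prove the existence of a nontrivial model for arbitrary $M$, with less machinery. We treat the axioms verified in \cite{models}; there and here, the Tarski--Grothendieck axiom, which goes beyond \zfc, is left out.

\subsection{Strings and formulas}

We let every string denote itself. Interpretation is then substitution, and two strings are fresh for each other when they share no variable. Every law of a model becomes immediate, except the one saying that the axioms preserve truth. To define truth we translate strings into first-order formulas, sending a class to the formula that says a reserved variable $p$ belongs to it. The logical axioms become validities and the axioms of set theory become theorems of \zfc. Of the three class axioms, two amount to renaming a bound variable and the third has a two-case check. No transfer theorem, function spaces or supports are needed, and Replacement is applied only to first-order formulas.

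The ingredients have earlier sources. The string model is the one Carneiro uses for completeness \cite[Theorem~5]{models}, with provability replaced by truth in $M$. Reading a scheme through its object-level instances is the intended semantics of Megill's calculus \cite{megill}; Jubin \cite[Theorem~3.1]{jubin} records its soundness for predicate logic without classes. Treating classes as formulas is Quine's method of virtual classes \cite{quine}. Their elimination from textbook set theory is carried out by Takeuti and Zaring \cite[Chapter~4]{tz} and by Levy \cite[Appendix]{levy}. Our translation uses two reserved variables together with Tarski's way of expressing substitution by equality \cite{tarski}, so it never has to choose a new variable or avoid a capture.

\autoref{sec:fdef} fixes the definitions and sets up string models, and \autoref{sec:model} proves the main result, \autoref{thm:main}. That proof does not use \autoref{sec:app}, where we add definitions, deduce consistency, and determine when the original construction works.

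\section{Formal definition}\label{sec:fdef}
\subsection{Metamath recap}\label{sec:recap}

We specialize the notions of \cite[Section~2]{models} to the typecodes of \setmm.
\begin{enumerate}
\item There are \emph{constants} and countably many \emph{variables}. Each variable has one of the types $\tset$, $\tclass$, $\twff$. These three constants and $\vdash$ are the \emph{typecodes}.
\item An \emph{expression} $c\,e$ is a typecode $c$ followed by a string $e$ of constants and variables. For a variable $v$ of type $c$, we write $\vh_v$ for the expression $c\,v$.
\item A \emph{substitution} $\sigma$ replaces variables by strings and fixes the constants.
\item An \emph{axiom} $\ang{D,H,C}$ consists of a set $D$ of pairs of variables declared distinct, a finite set $H$ of expressions (the hypotheses), and an expression $C$ (the conclusion).
\end{enumerate}

\begin{definition}[{\cite[Definitions 1--3 and 6]{models}}]\label{def:model}
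Take sets $\uv_\tset$, $\uv_\tclass$, $\uv_\twff$, a symmetric relation $\fresh$ on their disjoint union, and a set $\uv_\vdash\subseteq\uv_\twff$. A \emph{valuation} $\mu$ sends each variable of type $c$ into $\uv_c$. It \emph{respects} $D$ if $\mu(\alpha)\fresh\mu(\beta)$ whenever $\{\alpha,\beta\}\in D$. These data, together with a partial function $\eta_\mu$ on expressions for each $\mu$, form a \emph{model} if the following laws hold.
\begin{itemize}
\item (Fresh elements) Given a type $c$ and finitely many elements $w_i$, some $u\in\uv_c$ satisfies $u\fresh w_i$ for all $i$.
\item (Types) When defined, $\eta_\mu(c\,e)$ lies in $\uv_c$. Moreover $\eta_\mu(\vdash e)$ is $\eta_\mu(\twff\ e)$ if that lies in $\uv_\vdash$, and is undefined otherwise.
\item (Variables) $\eta_\mu(\vh_v)=\mu(v)$.
\item (Dependence) $\eta_\mu(c\,e)$ depends only on the values of $\mu$ at the variables of $e$.
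\item (Substitution) If $\sigma(\mu)(v):=\eta_\mu(\sigma(\vh_v))$ is defined for every $v$, then $\eta_{\sigma(\mu)}=\eta_\mu\circ\sigma$.
\item (Freshness) If $u\fresh\mu(v)$ for every variable $v$ of $e$, then $u\fresh\eta_\mu(c\,e)$ when the latter is defined.
\item (Axioms) If $\ang{D,H,C}$ is an axiom, $\mu$ respects $D$ and $\eta_\mu$ is defined on $H$, then $\eta_\mu(C)$ is defined.
\end{itemize}
The model is \emph{nontrivial} if $\uv_\vdash\ne\uv_\twff$.
\end{definition}

\subsection{The axioms}\label{sec:axioms}

Let $x,y,z,w,v,u,t$ have type $\tset$, let $A,B$ have type $\tclass$, and let $\vph,\psi,\chi$ have type $\twff$. The \emph{core} of \setmm{} has one syntax axiom for each production of the grammar
\begin{align*}
\tclass:\quad& x,\quad\{x\mid\vph\};\\
\twff:\quad& A=B,\quad A\in B,\quad\lnot\vph,\quad(\vph\to\psi),\quad(\vph\lr\psi),\quad(\vph\land\psi),\\
&\forall x\,\vph,\quad\exists x\,\vph,\quad[y/x]\vph.
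\end{align*}
Its other axioms have typecode $\vdash$ and are listed in \autoref{tab:axioms}. They are the axioms verified in \cite{models}, under the same names, and the four definitions needed to state them. We omit the hypotheses that the database attaches to class axioms, which only strengthens the system. The remaining definitions, which \cite{models} sets aside as eliminable, are treated in \autoref{sec:defs}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|}\hline
\ax{ax-1} & $\vph\to(\psi\to\vph)$\\
\ax{ax-2} & $(\vph\to(\psi\to\chi))\to((\vph\to\psi)\to(\vph\to\chi))$\\
\ax{ax-3} & $(\lnot\vph\to\lnot\psi)\to(\psi\to\vph)$\\
\ax{ax-mp} & from $\vph$ and $\vph\to\psi$ infer $\psi$\\
\ax{ax-gen} & from $\vph$ infer $\forall x\,\vph$\\
\ax{ax-5} & $\forall x(\vph\to\psi)\to(\forall x\,\vph\to\forall x\,\psi)$\\
\ax{ax-6} & $\lnot\forall x\,\vph\to\forall x\lnot\forall x\,\vph$\\
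\ax{ax-7} & $\forall x\forall y\,\vph\to\forall y\forall x\,\vph$\\
\ax{ax-8} & $x=y\to(x=z\to y=z)$\\
\ax{ax-9} & $\lnot\forall x\lnot\,x=y$\\
\ax{ax-11} & $x=y\to(\forall y\,\vph\to\forall x(x=y\to\vph))$\\
\ax{ax-12} & $\lnot\,x=y\to(y=z\to\forall x\,y=z)$\\
\ax{ax-13} & $x=y\to(x\in z\to y\in z)$\\
\ax{ax-14} & $x=y\to(z\in x\to z\in y)$\\
\ax{ax-17} & $\vph\to\forall x\,\vph$\qquad($x$ distinct from $\vph$)\\ \hline
\ax{df-bi} & $\lnot((P\to Q)\to\lnot(Q\to P))$, where $P$ is $(\vph\lr\psi)$\\
 & \qquad and $Q$ is $\lnot((\vph\to\psi)\to\lnot(\psi\to\vph))$\\
\ax{df-an} & $(\vph\land\psi)\lr\lnot(\vph\to\lnot\psi)$\\
\ax{df-ex} & $\exists x\,\vph\lr\lnot\forall x\lnot\vph$\\
\ax{df-sb} & $[y/x]\vph\lr((x=y\to\vph)\land\exists x(x=y\land\vph))$\\ \hline
\ax{df-clab} & $y\in\{x\mid\vph\}\lr[y/x]\vph$\\
\ax{df-cleq} & $A=B\lr\forall x(x\in A\lr x\in B)$\qquad($x$ distinct from $A$ and $B$)\\
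\ax{df-clel} & $A\in B\lr\exists x(x=A\land x\in B)$\qquad($x$ distinct from $A$ and $B$)\\ \hline
\ax{ax-ext} & $\forall z(z\in x\lr z\in y)\to x=y$\\
\ax{ax-pow} & $\exists y\forall z(\forall w(w\in z\to w\in x)\to z\in y)$\\
\ax{ax-un} & $\exists y\forall z(\exists w(z\in w\land w\in x)\to z\in y)$\\
\ax{ax-reg} & $\exists y\,y\in x\to\exists y(y\in x\land\forall z(z\in y\to\lnot\,z\in x))$\\
\ax{ax-inf} & $\exists y(x\in y\land\forall z(z\in y\to\exists w(z\in w\land w\in y)))$\\
\ax{ax-ac} & $\exists y\forall z\forall w((z\in w\land w\in x)\to{}$\\
 & \qquad$\exists v\forall u(\exists t((u\in w\land w\in t)\land(u\in t\land t\in y))\lr u=v))$\\
\ax{ax-rep} & $\forall w\exists y\forall z(\forall y\,\vph\to z=y)\to\exists y\forall z(z\in y\lr\exists w(w\in x\land\forall y\,\vph))$\\ \hline
\end{tabular}
\medskip
\caption{The core axioms, with $\vdash$ and outer parentheses omitted. In the last group the set variables are declared pairwise distinct.}\label{tab:axioms}
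\end{table}

\begin{remark}\label{rem:zfc}
Read as ordinary formulas, \ax{ax-ext}, \ax{ax-pow}, \ax{ax-un} and \ax{ax-reg} are textbook axioms of \zfc. The forms of Infinity and Choice are less familiar, but follow from the textbook axioms. In \ax{ax-inf}, take for $y$ a limit stage of the cumulative hierarchy with $x\in y$. In \ax{ax-ac}, take a choice function $c$ and put $y=\{\{w,c(w)\}\mid\emptyset\ne w\in x\}$. If $u\in w$ and both lie in $\{w',c(w')\}$, then Regularity forces $w=w'$ and $u=c(w)$. So $v=c(w)$ works.
\end{remark}

\subsection{Models made of strings}\label{sec:strings}

Fix a countably infinite set $V$ of new symbols, the \emph{object variables}. Put $\uv_\tset=V$, and let $\uv_\tclass$ and $\uv_\twff$ consist of the strings of each type that the grammar generates from $V$. We call all these strings \emph{phrases}. Write $s\fresh s'$ if no object variable occurs in both $s$ and $s'$. Extend each valuation $\mu$ to strings by replacing every variable with its value. Given $T\subseteq\uv_\twff$, put $\uv_\vdash=T$ and
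\[\eta_\mu(c\,e)=\mu(e)\quad\text{if }\mu(e)\in\uv_c,\qquad\text{undefined otherwise.}\]
Call $T$ \emph{closed} if, for every axiom of typecode $\vdash$ and every $\mu$ that respects its distinct pairs and sends its hypotheses into $T$, the conclusion is also sent into $T$.

\begin{lemma}[The string model]\label{lem:string}
If $T$ is closed, then $\ang{\uv,\fresh,\eta}$ is a model.
\end{lemma}
\begin{proof}
Finitely many phrases omit some $x\in V$, and then the set variable $x$, the class $x$ and the wff $x=x$ are fresh for them. The laws on types, variables and dependence hold by definition. The substitution law holds because $\sigma(\mu)$ and $\mu\circ\sigma$ agree on single symbols, hence on all strings. The freshness law holds because each object variable in $\mu(e)$ comes from $\mu(v)$ for some variable $v$ of $e$. The syntax axioms hold by the definition of phrases, and the other axioms hold because $T$ is closed.
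\qed\end{proof}

\section{A model of set theory}\label{sec:model}
\subsection{Translation to first-order logic}\label{sec:trans}

Let $\ang{M,\ep}$ be any model of \zfc. We use ordinary first-order formulas in $=$ and $\ep$, with variables from $V$ and two \emph{reserved} variables $p,q\notin V$. A formula is \emph{true} if it holds in $M$ at every assignment $f$, and two formulas are \emph{equivalent} if they hold at the same assignments. We write $f[x\to m]$ for $f$ with its value at $x$ changed to $m$.

The first symbol of a class or wff phrase determines its production, except for the choice of a binary connective or between $=$ and $\in$. That choice is settled by the symbol after the first subphrase. By induction on length, no phrase is a proper prefix of another of its type, and each has only one parse. So we may define a formula $\tr s$ for each class or wff phrase $s$ by recursion.

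\begin{definition}\label{def:trans}
The bar commutes with $\lnot,\to,\lr,\land,\forall x,\exists x$. The other clauses are as follows, where $B(y)$ abbreviates $\exists p(p=y\land\tr B)$ for any variable $y$ other than $p$:
\begin{align*}
\tr x&\quad\text{is}\quad p\ep x,\\
\tr{\{x\mid\vph\}}&\quad\text{is}\quad\exists x(x=p\land\tr\vph),\\
\tr{A=B}&\quad\text{is}\quad\forall p(\tr A\lr\tr B),\\
\tr{A\in B}&\quad\text{is}\quad\exists q(\forall p(p\ep q\lr\tr A)\land B(q)),\\
\tr{[y/x]\vph}&\quad\text{is}\quad(x=y\to\tr\vph)\land\exists x(x=y\land\tr\vph).
\end{align*}
\end{definition}

Thus $B(y)$ holds at $f$ iff $\tr B$ holds at $f[p\to f(y)]$. Each clause preserves the following property.
\begin{equation}\label{eq:free}
\text{A free variable of $\tr s$ occurs in $s$, unless it is $p$ and $s$ is a class.}\tag{F}
\end{equation}

\begin{lemma}[Atomic formulas]\label{lem:atom}
For $x,y\in V$ and a class phrase $B$, the formulas $\tr{x=y}$, $\tr{x\in B}$ and $\tr{x\in y}$ are equivalent to $x=y$, $B(x)$ and $x\ep y$ respectively.
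\end{lemma}
\begin{proof}
The first claim is Extensionality. For the same reason $\tr{x\in B}$ is equivalent to $\exists q(q=x\land B(q))$, and hence to $B(x)$, since $q$ is not free in $\tr B$. The third claim is the case where $B$ is $y$.
\qed\end{proof}

\subsection{Verification of the axioms}

\begin{theorem}\label{thm:main}
Let $M$ be any model of \zfc, and let $T$ be the set of wff phrases whose translations are true in $M$. The string model with $\uv_\vdash=T$ is a nontrivial model of the core of \setmm.
\end{theorem}
\begin{proof}
The phrase $\lnot\,x=x$ is not in $T$, so by Lemma~\ref{lem:string} it is enough to show that $T$ is closed. Fix an axiom and a valuation that respects its distinct pairs, and write $x,\vph,A,\dots$ for the values of its variables. Two letters $x,y$ may name the same object variable unless they are declared distinct.

Suppose first that the axiom is not \ax{df-sb} or a class axiom. By Lemma~\ref{lem:atom}, its translation is equivalent to its own line of \autoref{tab:axioms}, read in first-order logic with $\ep,\tr\vph,\tr\psi,\tr\chi$ for $\in,\vph,\psi,\chi$.
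\begin{itemize}
\item The rules \ax{ax-mp} and \ax{ax-gen} preserve truth. The axioms \ax{ax-1}, \ax{ax-2}, \ax{ax-3}, \ax{df-bi}, \ax{df-an} are tautologies; \ax{ax-5}, \ax{ax-7}, \ax{df-ex} are standard laws of quantifiers; and \ax{ax-8}, \ax{ax-13}, \ax{ax-14} are laws of equality.
\item In \ax{ax-6}, \ax{ax-17} and \ax{ax-12} the added quantifier is vacuous. For \ax{ax-17} this follows from \eqref{eq:free}. In \ax{ax-12} the antecedents can both hold only if $x$ is a different variable from $y$ and $z$.
\item At an assignment $f$, the witness for \ax{ax-9} is $f(y)$. The axiom \ax{ax-11} is trivial if $x$ and $y$ are the same variable. Otherwise, where $x=y$ holds, $\forall x(x=y\to\tr\vph)$ just says $\tr\vph$, which follows from $\forall y\,\tr\vph$.
\item In \ax{ax-rep}, the variable $y$ is not free in the first-order formula $\forall y\,\tr\vph$. The antecedent says that this formula, with its other free variables as parameters, defines a partial function $w\mapsto z$. The consequent says that the image of $x$ is a set, which holds by Replacement in $M$. The other six axioms of set theory hold in $M$ by Remark~\ref{rem:zfc}.
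\end{itemize}
The two sides of \ax{df-sb} have equivalent translations, by Definition~\ref{def:trans} and Lemma~\ref{lem:atom}. It remains to compare the two sides of each class axiom, again using Lemma~\ref{lem:atom}.
\begin{itemize}
\item \ax{df-cleq} and \ax{df-clel}: The right sides become
\[\forall x(A(x)\lr B(x))\qquad\text{and}\qquad\exists x(\forall p(p\ep x\lr\tr A)\land B(x)).\]
By \eqref{eq:free}, neither $x$ nor $q$ is free in $\tr A$ or $\tr B$. So these formulas restate $\tr{A=B}$ and $\tr{A\in B}$, with $x$ in the role of $p$ and of $q$ respectively.
\item \ax{df-clab}: The left side holds at $f$ iff $\tr\vph$ holds at $g=f[x\to f(y)]$. The right side is $(x=y\to\tr\vph)\land\exists x(x=y\land\tr\vph)$. If $f(x)=f(y)$, then $g=f$; the first conjunct says that $\tr\vph$ holds at $g$, and it implies the second. If $f(x)\ne f(y)$, then $x$ and $y$ are different variables; the first conjunct holds, and the second says that $\tr\vph$ holds at $g$.\qed
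\end{itemize}
\end{proof}

\section{Applications of the string model}\label{sec:app}
\subsection{Definitions}\label{sec:defs}

Each clause of Definition~\ref{def:trans} is a \emph{template}: a first-order formula with slots for the set arguments and for the translations of the other arguments, in which all remaining variables are reserved. Composing templates along a parse gives a template for any well-formed string.

A \emph{definition} adds a wff or class production $a$ and an axiom $\vdash(a\lr E)$ or $\vdash a=E$, where $E$ uses only earlier productions. The variables of $E$ that do not occur in $a$ are its \emph{dummies}. We require them to be set variables, to be declared distinct from each other and from the variables of $a$, and to have no free occurrence in the template of $E$. This is the standard convention in \setmm, whose full grammar is also reported to be unambiguous \cite[Section~2.2]{mm0}. As in \cite{models}, we do not verify these properties of the file itself.

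\begin{theorem}\label{thm:defs}
Extend the core by a sequence of definitions, and suppose that the resulting grammar is unambiguous. Then the translation extends to the new phrases so that \autoref{thm:main} holds for the extended system.
\end{theorem}
\begin{proof}
Take the definitions in order. Give $a$ the template of $E$, with new reserved variables in place of the dummies. These variables are bound, so \eqref{eq:free} persists. Lemma~\ref{lem:string} is unaffected by new productions. The verification of the core axioms used only \eqref{eq:free} and the clauses of Definition~\ref{def:trans}, so it applies to the new phrases as well.

Now take an instance of a defining axiom that respects its distinct pairs. The translations of its two sides differ only in the names of the bound dummies, which are reserved variables on the left and object variables on the right. None of these names is a set argument or is used elsewhere in the template, and by \eqref{eq:free} none is free in a formula that fills a slot. So the two translations are equivalent, and the instance lies in $T$.
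\qed\end{proof}

A definition of $\top$ by $(\vph\lr\vph)$, which has a wff dummy, can be admitted too: give $\top$ the template $\forall p\,p=p$.

\subsection{Consistency}

Call an expression \emph{derivable} if it lies in the least set that contains every $\vh_v$ and has the following property. It contains $\sigma(C)$ whenever $\ang{D,H,C}$ is an axiom, $\sigma$ maps $H$ and every $\vh_v$ into the set, and $\sigma(\alpha),\sigma(\beta)$ share no variable for $\{\alpha,\beta\}\in D$. This is Metamath provability with all variables declared distinct, so it covers every theorem without hypotheses.

\begin{corollary}[Consistency]
If \zfc{} has a model, then there is no $e$ for which $\vdash e$ and $\vdash\lnot e$ are both derivable, in the core or in an extension as in \autoref{thm:defs}.
\end{corollary}
\begin{proof}
Give each variable its own $x\in V$, and let $\mu$ send it to $x$ or to $x=x$ according to its type. We claim that $\eta_\mu$ is defined on every derivable expression. This is clear for $\vh_v$. In the inductive step $\sigma(\mu)$ is a valuation, and it respects $D$ because the values of $\mu$ are pairwise fresh. The substitution and axiom laws then show that $\eta_\mu(\sigma(C))$ is defined. Finally, $\mu(e)$ and $\lnot\mu(e)$ cannot both lie in $T$.
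\qed\end{proof}

\subsection{The function model}\label{sec:function}

Our proof also yields the particular model of \cite[Theorem~4]{models} in every case where it is one. In that structure $\uv_\tset=V$. Wffs and classes are the functions from $M^V$ to truth values, and to subsets of $M$, that are determined by finitely many coordinates. The set $\uv_\vdash$ contains only the constant true function. A variable is fresh for the other variables and for the functions that do not depend on it, and any two functions are fresh for each other.

Connectives and quantifiers act as usual, and $[y/x]\vph$ is an abbreviation. At $f\in M^V$, the class $x$ is the set of $\ep$-members of $f(x)$, and $\{x\mid\vph\}$ is the set of $m$ with $\vph(f[x\to m])$ true. The wff $A=B$ holds at $f$ if $A(f)=B(f)$, and $A\in B$ holds if $A(f)$ is the set of $\ep$-members of some element of $B(f)$. To be a model in the tree sense of \cite[Definition~10]{models}, the structure must have fresh elements, its operations must preserve freshness, and it must satisfy the axiom law.

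Say that $M$ satisfies \emph{second-order Replacement} if, for every partial function $F$ from $M$ to $M$ and every $a\in M$, the values $F(m)$ with $m\ep a$ are exactly the $\ep$-members of some element of $M$.

\begin{theorem}
The function structure over a model $M$ of \zfc{} is a model of the core in the tree sense iff $M$ satisfies second-order Replacement. This fails whenever $M$ is countable.
\end{theorem}
\begin{proof}
If the structure is a model, apply \ax{ax-rep} to the wff that is true at $f$ iff $F(f(w))$ is defined and equal to $f(z)$. This gives second-order Replacement. Now let $a$ be the $\omega$ of $M$, and let $F$ be the identity on an arbitrary set of its $\ep$-members. Different sets give different elements of $M$, so $M$ is uncountable.

Conversely, assume second-order Replacement. For each finitary relation $R$ on $M$, add atomic wff phrases $Rx_1\dots x_n$ that translate to themselves. The set $T$ is still closed, by the proof of \autoref{thm:main}, since our assumption supplies Replacement for the new formulas. Let a wff phrase denote the truth function of its translation, and let a class phrase $A$ denote the function taking $f$ to the set of $m$ such that $\tr A$ holds at $f[p\to m]$. By Definition~\ref{def:trans} and Lemma~\ref{lem:atom}, this carries each production to the operation described above, and $T$ consists of the phrases denoting the constant true function.

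Every function in the structure is denoted by a phrase $Rx_1\dots x_n$ or $\{x\mid Rxx_1\dots x_n\}$, where the $x_i$ are the variables on which it depends and $x$ is any other variable. Each distinct pair in \autoref{tab:axioms} contains a set variable. Hence values for an axiom's variables that respect its distinct pairs lift to phrases that respect them, and the axiom law follows because $T$ is closed. Likewise, arguments fresh for a variable lift to phrases that omit it, so the operations preserve freshness by \eqref{eq:free}. Constant functions and unused variables supply the fresh elements.
\qed\end{proof}

\end{document}
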